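\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathrm{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}

\title{The Complexity of Solving Functional Uncertainty Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backofen showed that satisfiability of conjunctive feature descriptions with
functional uncertainty is decidable, cycles included, by means of a
quasi-terminating rewrite system. We determine the complexity of this problem.
For a clause of size $n$ in the syntax of Kaplan and Maxwell, with $k\ge1$
uncertainty constraints each given by one regular expression or
nondeterministic automaton, satisfiability can be tested in polynomial time
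after $O(k\log n)$ binary choices. The problem is NP-complete, polynomial for
every fixed $k$, and W[P]-complete with $k$ as parameter, although its smallest
models can have superpolynomial size. For Backofen's prime clauses, in which one
path may be restricted by arbitrarily many languages, satisfiability is
PSPACE-complete. For these clauses we also enumerate an equivalent set of solved
clauses in polynomial space, with no test for loops.
\end{abstract}

\section{Introduction}

Functional uncertainty \cite{KZ,KM} is the means by which Lexical-Functional
Grammar describes long-distance dependencies. An uncertainty constraint $xLy$,
with $L$ a regular language, says that some sequence of features in $L$ leads
from $x$ to $y$. In \emph{This book, Ann thinks that Ben reviewed}, for example,
the topic is the object of an embedded clause, and the description
$s\;\mathit{topic}\;x\land s\;\mathit{comp}^*\mathit{obj}\;x$ states this without
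fixing the depth of embedding. Since features are functions, the paths chosen
for different constraints interact. They may force two nodes of incompatible
sorts to coincide.

Kaplan and Maxwell \cite{KM} decided satisfiability under an acyclicity
assumption, which Backofen \cite{B94} removed. In \cite{B96}, Backofen obtained
both methods as controls on one set of rules. His theorem for the general case
states that a suitable control turns every \emph{prime} clause into an
equivalent finite set of \emph{solved} clauses. This control is only
quasi-terminating, so earlier clauses have to be stored in order to detect
loops, and the theorem gives no bound on their number. The best upper bound we
know of comes from description logic. A clause in Kaplan/Maxwell syntax is a
conjunctive regular path query, and functionality of features and disjointness
of sorts are axioms of Horn-$\mathcal{ALCIF}$. Satisfiability of such queries
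under such axioms is in EXPTIME; see Boneva et al.\ \cite{BGHMS} and also
\cite{COS}. In the other direction, Baader et al.\ \cite{BBNNS} proved
undecidability for feature terms that combine uncertainty with unrestricted
negation.

We improve Backofen's theorem in two steps. Let $n$ be the size of the clause
and $k\ge1$ the number of its uncertainty constraints. First, every prime clause
is equivalent to a set of $2^{O(kn^2)}$ solved clauses, which a terminating
procedure enumerates in polynomial space (Theorem~\ref{thm:solved}).
Satisfiability of prime clauses is PSPACE-complete. Second, and this is our main
result, a clause in Kaplan/Maxwell syntax can be tested for satisfiability in
polynomial time after $O(k\log n)$ binary choices (Theorem~\ref{thm:main}). Thus
the original problem is in NP, and it takes polynomial time whenever the number
of uncertainty constraints is bounded. The regular languages and the rest of the
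description are arbitrary, and cycles are allowed. We prove matching hardness
results (Theorem~\ref{thm:complete}). Our procedures are not controls on the
rules of \cite{B96}. Indeed, no method that computes a full set of solved
clauses can run in polynomial time, even for $k=2$
(Proposition~\ref{prop:many}).

The first step combines familiar ideas: the folding of labelled graphs
\cite{St}, transition matrices, and models that consist of a small graph with
subdivided edges, similar to the sparse models of \cite{BGHMS}. The second step
rests on a further observation. If the paths in a model overlap as little as
possible, then along a shared stretch their automata have no choice of feature.
Long shared stretches are therefore periodic after a short prefix, and only
their lengths remain to be chosen.

Section~2 fixes notation. Section~3 defines the input and output clauses and the
frames that connect them. Section~4 obtains frames by simplification, and
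Section~5 uses them to generate solved clauses. Section~6 contains the main
result, and Section~7 the matching lower bounds.

\section{Preliminaries}

We use \emph{sorts} $A,B,\dots$, \emph{variables} $x,y,\dots$, and a finite,
linearly ordered set $\F$ of \emph{features} $f,g,\dots$. An
\emph{interpretation} consists of a nonempty domain, a partial function for each
feature, and pairwise disjoint subsets for the sorts. We regard it as a directed
graph in which the edges leaving a vertex have distinct labels.

The \emph{plain} constraints are $Ax$, $x\doteq y$ and $xfy$, with their usual
meaning. For $w\in\F^*$, the \emph{link} $xwy$ holds if a walk labelled $w$
leads from the value of $x$ to that of $y$. For a regular language
$L\subseteq\F^+$, the \emph{uncertainty constraint} $xLy$ holds if $xwy$ holds
for some $w\in L$. In $xfy$, $xwy$ and $xLy$ we call $x$ the \emph{source} and
$y$ the \emph{target}. As in \cite{B96}, uncertain paths are nonempty. Admitting
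the empty path would cost one more binary choice per constraint.

A \emph{clause} is a finite conjunction of constraints. A \emph{model} of a
clause is an interpretation with a valuation that satisfies it. A clause $\phi$
and a set $\Psi$ of clauses have \emph{the same $\X$-solutions} if, in every
interpretation, a valuation of the variables of $\phi$ satisfies $\phi$ exactly
when it extends to a valuation satisfying a member of $\Psi$. A
\emph{homomorphism} of models preserves labelled edges, sorts and the values of
variables. It therefore preserves all constraints.

The \emph{congruence} of a plain clause $\chi$ is the least equivalence $\sim$
on variables that contains the equations of $\chi$ and satisfies $y\sim y'$
whenever $xfy$ and $x'fy'$ are in $\chi$ and $x\sim x'$. It is computable in
polynomial time, and $\chi$ entails $x\doteq y$ if $x\sim y$. We call $\chi$
\emph{clash-free} if $Ax,By\in\chi$ and $x\sim y$ imply $A=B$.

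Languages are given by nondeterministic automata without
$\epsilon$-transitions. Regular expressions can be converted to these in
polynomial time. A \emph{run} may start in any state. For an input clause, let
$Q$ be the disjoint union of the state sets of its automata. For $w\in\F^*$, let
$M(w)$ be the Boolean $Q\times Q$ matrix that records between which states there
is a run labelled $w$. Then $M(uv)=M(u)M(v)$. The \emph{size} $n\ge2$ of the
input is its number of symbols, including those for $\F$ and the automata. In
particular, $n$ bounds the numbers of variables, features, constraints and
states.

A finite or infinite word has \emph{period} $d\ge1$ if any two of its letters at
distance $d$ agree. We use the theorem of Fine and Wilf \cite{FW}: a word of
length at least $d+d'$ with periods $d$ and $d'$ has period $\gcd(d,d')$.

\section{Prime Clauses, Solved Clauses, and Frames}

Our input clauses have the form
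\begin{equation}\label{eq:input}
 \phi\;=\;\phi_0\land x_1L_1y_1\land\dots\land x_kL_ky_k,
\end{equation}
where $\phi_0$ is plain. If each $L_i$ is given by one automaton, then $\phi$ is
a \emph{KM-clause}. This is the syntax of Kaplan and Maxwell. If each $L_i$ is
given as the intersection of the languages of a list of automata, then $\phi$ is
\emph{prime}.

The latter is a notational variant of the definition in \cite{B96}. There, a
path variable $\mu$ of a prime clause occurs in at most one constraint
$x[\mu]y$, but in any number of restrictions $\mu\in L$. Collecting the
restrictions on each path variable gives (\ref{eq:input}). Restrictions on
features, or on path variables that occur in no constraint $x[\mu]y$, are
independent of the rest of the clause. They can be tested beforehand in
polynomial space and removed.

A clause $\psi$ of plain and uncertainty constraints is \emph{solved} if
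\begin{itemize}
\item[So1.] for each equation $x\doteq y$ in $\psi$, the variable $x$ occurs
 only once in $\psi$;
\item[So2.] no variable has two sorts;
\item[So3.] $xfy,xfz\in\psi$ implies $y=z$; and
\item[So4.] if $xLy\in\psi$, then $L\ne\emptyset$ and no other constraint has
 source $x$.
\end{itemize}
Writing each $xLy$ as $x[\mu]y\land\mu\in L$ with a new $\mu$ gives a solved
clause in the sense of \cite{B96}.

A \emph{frame} $\Phi$ for $\phi$ consists of a set $E$ of at most $k$ equations
between variables of $\phi$, a set $Z$ of at most $k$ new variables, and
$m\le2k$ \emph{segments} $(s_j,f_j,t_j)$. Here $f_j$ is a feature, and $s_j,t_j$
are variables of $\phi$ or members of $Z$. With $\sim$ the congruence of
$\phi_0\land E$, we require that
\begin{itemize}
\item[Fr1.] $\phi_0\land E$ is clash-free;
\item[Fr2.] if $j\ne j'$ and $s_j\sim s_{j'}$, then $f_j\ne f_{j'}$; and
\item[Fr3.] $\phi_0$ contains no constraint $xf_jy$ with $x\sim s_j$.
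\end{itemize}
For $k\ge1$, a frame can be written with $O(k\log n)$ bits. The three conditions
can be checked in polynomial time.

A \emph{filling} of $\Phi$ is a tuple $v=(v_1,\dots,v_m)$ of possibly empty
words. It determines the clause
\[
 \Phi[v]\;=\;\phi_0\land E\land\bigwedge_{j=1}^m s_j\,(f_jv_j)\,t_j
\]
and a graph $G(\Phi,v)$. The graph has a vertex for each $\sim$-class $[x]$ of
variables of $\phi$ or $Z$, with the sorts prescribed by $\phi_0$. It has an
$f$-edge from $[x]$ to $[y]$ whenever $xfy\in\phi_0$. For each segment $j$, it
has a chain of edges labelled $f_jv_j$ from $[s_j]$ to $[t_j]$, through $|v_j|$
new \emph{inner} vertices.

By Fr1--Fr3, this graph is an interpretation, and with the valuation
$x\mapsto[x]$ it is a model of $\Phi[v]$. It maps homomorphically into every
model of $\Phi[v]$: send $[x]$ to the value of $x$, and each chain to the walk
with the same label. We call $(\Phi,v)$ a \emph{witness} for $\phi$ if
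$G(\Phi,v)$ satisfies $\phi$.

An inner vertex has exactly one incoming and one outgoing edge. Hence a walk
from one class to another is a sequence of edges from $\phi_0$ and of complete
chains. We call this sequence its \emph{route}. A route determines a walk for
every filling of $\Phi$.

\begin{lemma}\label{lem:test}
Whether $G(\Phi,v)$ satisfies $x_iL_iy_i$ depends only on $\Phi$ and the
matrices $M(v_j)$. Given these, it can be decided in polynomial time for a
KM-clause, and in polynomial space for a prime clause.
\end{lemma}

\begin{proof}
Suppose that $L_i$ is given by one automaton, and consider pairs of a class and
a state. Allow a step from $([x],q)$ to $([y],q')$ if $xfy\in\phi_0$ and $M(f)$
contains $(q,q')$. Allow a step from $([s_j],q)$ to $([t_j],q')$ if
$M(f_j)M(v_j)$ contains $(q,q')$. The constraint holds exactly when a pair
$([y_i],q')$ with $q'$ final is reachable from a pair $([x_i],q)$ with $q$
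initial. For a list of automata, keep one state of each and let all of them take
the same edge or segment. Configurations have polynomial size, so Savitch's
theorem applies.
\end{proof}

\section{Simplification Rules}

The rules of this section are the usual prefix eliminations (compare
\cite{KM,B96}), applied to fixed words. We need them only to prove that frames
exist, and our algorithms never execute them. They act on a clause
$\phi_0\land E\land\Lambda$, where $E$ is a set of equations and $\Lambda$ a
list of links. The relation $\sim$ is the congruence of the current
$\phi_0\land E$.
\[
\begin{array}{lcl}
\text{(Eps)} & \dfrac{x\,\epsilon\,y\land\psi}{x\doteq y\land\psi} &
   \text{the equation is added to $E$}\\[3ex]
\text{(Feat)} & \dfrac{x\,(fw)\,y\land\psi}{z\,w\,y\land\psi} &
   \text{if $x'fz\in\phi_0$ and $x\sim x'$}\\[3ex]
\text{(Pre)} & \dfrac{x\,(uw)\,y\land x'\,u\,z\land\psi}
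                     {z\,w\,y\land x'\,u\,z\land\psi} &
   \text{if $u\ne\epsilon$ and $x\sim x'$}
\end{array}
\]
The two links in the premise of (Pre) are different members of the list.

\begin{lemma}[Frames]\label{lem:frame}
If $\phi_0\land x_1w_1y_1\land\dots\land x_kw_ky_k$ is satisfiable, then it is
equivalent to $\exists Z\,\Phi[v]$ for some frame $\Phi$ and filling $v$.
\end{lemma}

\begin{proof}
Start with $E=\emptyset$ and apply the rules in any order. Each step yields an
equivalent clause, since features are functional. Each step decreases the sum of
$|w|+1$ over all links $xwy$, so the process stops. The number of links plus
$|E|$ never exceeds $k$.

Fix a class $C$ of the final congruence, and consider the words of the links
whose source is in $C$. They are nonempty, and none is a prefix of another or
equal to another. None begins with a feature $f$ such that $xfy\in\phi_0$ for
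some $x\in C$. Form the tree of their prefixes, whose leaves correspond to these
links. Call a node a \emph{fork} if it is not the root and has at least two
children. Over all classes there are at most $k$ leaves, and hence at most $k$
forks.

Name the root by a variable in $C$, each leaf by the target of its link, and
each fork by a new variable. The new variables form $Z$. For each fork or leaf,
take the path that leads to it from the nearest proper ancestor that is a fork
or the root. Let $s_j,t_j$ be the names of its ends and $f_jv_j$ its label. This
gives at most $2k$ segments. Condition Fr1 holds because the clause is
satisfiable. Conditions Fr2 and Fr3 follow from the construction and the
properties of the words just listed.

The new links entail the old ones by concatenation. Conversely, in a model of
the old links, give each fork the value reached from its root along its prefix.
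This satisfies the new links.
\end{proof}

\section{Generating solved clauses}

For a Boolean $Q\times Q$ matrix $M$, put $K(M)=\{w\in\F^+\mid M(w)=M\}$. This
language is regular, since a finite automaton can keep track of the matrix of
the word read so far. We use $M$ as its name.

\begin{theorem}\label{thm:solved}
Given a prime clause $\phi$ of size $n$ with $k\ge1$ uncertainty constraints, a
terminating procedure enumerates, in space polynomial in $n$, a set of at most
$2^{O(kn^2)}$ solved clauses with the same $\X$-solutions as $\phi$. Each of
them has at most $3k$ new variables and at most $2k$ uncertainty constraints,
all with languages of the form $K(M)$.
\end{theorem}

\begin{proof}
Let the \emph{type} of a nonempty word be its matrix, and let the empty word
have a type $\epsilon$ of its own. Whether $K(M)\neq\emptyset$ can be decided in
polynomial space: guess a word letter by letter, keep only its matrix, and apply
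Savitch's theorem.

Run through all frames $\Phi$ and all tuples $(\tau_1,\dots,\tau_m)$ of types of
words. There are at most $n^{O(k)}(2^{n^2}+1)^{2k}$ cases. By
Lemma~\ref{lem:test}, either all fillings of these types give witnesses or none
does, and we can tell which in polynomial space. If they do, add to
$\phi_0\land E$, for each $j$,
\[
 s_jf_jt_j\quad\text{if }\tau_j=\epsilon,
 \qquad\qquad
 s_jf_js_j'\land s_j'K(\tau_j)t_j\quad\text{otherwise},
\]
where $s'_j$ is new. Choose a representative $\bar x$ of each class $[x]$.
Delete the equations, replace every $x$ by $\bar x$, and add $x\doteq\bar x$
whenever $x\ne\bar x$. The result is equivalent to the clause before these
replacements, and it is solved by Fr1--Fr3. Output it.

A model of an output clause satisfies $\Phi[v]$ for a filling $v$ of the chosen
types. The model $G(\Phi,v)$ satisfies $\phi$ and maps into it, so it satisfies
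$\phi$ as well.

Conversely, a model of $\phi$ satisfies $\phi_0\land\bigwedge_ix_iw_iy_i$ for
some words $w_i\in L_i$. By Lemma~\ref{lem:frame}, it extends to a model of a
clause $\Phi[v]$ that entails these links. Thus $(\Phi,v)$ is a witness. The
procedure outputs a clause for $\Phi$ and the types of $v$, and the given model
extends to a model of that clause.
\end{proof}

\begin{corollary}\label{cor:pspace}
Satisfiability of prime clauses is PSPACE-complete, even for $k=1$.
Satisfiability of quantifier-free Boolean combinations of plain and uncertainty
constraints is also PSPACE-complete.
\end{corollary}

\begin{proof}
For the upper bound, guess truth values for the constraints that make the
formula true. We must then satisfy a prime clause $\phi$ together with some
negated constraints. Treat $\neg xfy$ as $\neg x\{f\}y$, and count the variables
and automata of the negated constraints among those of $\phi$. If there is a
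model, the last paragraph of the preceding proof gives a witness whose graph
maps into it. Homomorphisms preserve constraints, so this graph satisfies the
negated constraints too. It therefore suffices to run through all frames and
types. Sorts and equations are read off the frame, and Lemma~\ref{lem:test}
decides the other constraints.

The prime clause $x(L\cap L'\cap\cdots)y$ is satisfiable exactly when the
intersection is nonempty, which is PSPACE-hard to decide \cite{Ko}. The formula
$x\F^+y\land\neg xLy$ is satisfiable exactly when $L\ne\F^+$, which is
PSPACE-hard for a single nondeterministic automaton \cite{MS}.
\end{proof}

There is no conflict with \cite{BBNNS}, since negated feature terms contain
implicit universal quantifiers.

One might hope that KM-clauses with few uncertainty constraints need only few
solved clauses. They do not.

\begin{proposition}\label{prop:many}
For every $r\ge1$ there is a KM-clause $\theta_r$ of size $O(r^2)$ with $k=2$
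such that every set of solved clauses with the same $\X$-solutions has at least
$2^r$ members.
\end{proposition}

\begin{proof}
Use features $a,b,c,d$, and put $U=\{a,b\}^r$. Let $R_i$ consist of the words
$cudu'$ such that $u,u'\in U$ agree at position $i$. It has an automaton of size
$O(r)$. Put
\[
 \theta_r\;=\;x\,(cUdU)\,x\;\land\;x\,(R_1R_2\cdots R_r\,cU)\,y .
\]
Call a model \emph{linear} if at most one edge leaves each vertex. In a linear
model of $\theta_r$, the first constraint gives a closed walk from $x$ with a
label $cudu'$. This walk is a simple cycle, because $c$ occurs only once. The
second constraint then forces $u=u'$, and puts $y$ at the end of the walk $cu$
from $x$. Conversely, for each $u\in U$, the cycle $C_u$ labelled $cudu$, with
$x$ and $y$ so placed, is a model of $\theta_r$.

Suppose that one solved clause $\psi$ of the set holds in both $C_u$ and
$C_{u'}$, under suitable extensions of the valuations. It suffices to show
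$u=u'$. Any choice of one word from each language in $\psi$ gives a \emph{free}
model of $\psi$: identify variables as the equations demand, and draw an edge
for each constraint $zfz'$ and a new chain for each uncertainty constraint.
Every free model satisfies $\theta_r$. Since $\psi$ holds in a linear model, So3
and So4 show that each variable is the source of at most one constraint. Thus
all free models are linear.

Choose the words that satisfy $\psi$ in $C_u$. The resulting free model maps
into $C_u$, so its cycle through $x$ has label $cudu$. Following the constraints
of $\psi$ from $x$, we therefore go round a simple cycle, on which the chosen
words spell $cu$ from $x$ to $y$ and $du$ from $y$ to $x$. The words chosen for
$C_{u'}$ spell $cu'$ and $du'$ on the same two sequences of constraints. Use the
first choice between $x$ and $y$ and the second elsewhere. This gives a linear
model of $\theta_r$ whose cycle has label $cudu'$. Hence $u=u'$.
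\end{proof}

\section{Controlling the choice of paths}

To do better, we stop preserving all solutions and look for one of a special
form. We cannot simply look for a small model. If $p_1,\dots,p_k$ are the first
$k$ primes, the clause
\[
 Ay\land Bz\land yfz\land zfz\land\bigwedge_{i=1}^k x\,(f^{p_i})^+\,y
 \qquad(A\ne B)
\]
is satisfiable and has size polynomial in $k$. In any model, $y$ lies on no
$f$-cycle, so there is only one $f$-walk from $x$ to $y$, and it repeats no
vertex. Its length is a positive multiple of $p_1\cdots p_k\ge 2^k$. We shall
instead find fillings that have short descriptions.

Throughout this section, $\phi$ is a KM-clause as in (\ref{eq:input}), with
$k\geq1$. We assume that no $L_i$ is empty and that a final state can be reached
from every state. This can be checked and arranged in polynomial time.

A \emph{selection} in a model of $\phi$ consists, for each $i$, of a walk
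$\pi_i$ from the value of $x_i$ to that of $y_i$, and an accepting run of the
automaton for $L_i$ on the label $w_i$ of $\pi_i$. For an edge $\eta$, let
$\#\eta$ be the total number of times the walks traverse it. The \emph{overlap}
of the selection is
\[
 \sum_{\eta}\max(\#\eta-1,0)\;=\;\sum_i|w_i|-|\{\eta\mid\#\eta\ge1\}|.
\]

Consider a selection in $G(\Phi,v)$. A traversal of the chain of segment $j$ by
one of the walks is a \emph{passage} through $j$. Its \emph{entry state} is the
state of the run after the first feature $f_j$, and its \emph{exit state} is the
state after $f_jv_j$. A segment is \emph{shared} if it has at least two
passages, by the same walk or by different walks.

A state $q$ \emph{forces} a word $w$ if there is a run from $q$ labelled $w$,
and every run from $q$ of length at most $|w|$ is labelled by a prefix of $w$.
We write $\lambda(q,q',b)$ for the lexicographically least label of a run of
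length $b$ from $q$ to $q'$, if there is such a run. This word is computable
letter by letter in time polynomial in $n$ and $b$, using a table of the states
from which $q'$ is reachable in exactly $h$ steps, for $h\le b$.

\begin{lemma}[Least overlap]\label{lem:overlap}
If $\phi$ is satisfiable, then it has a witness $(\Phi,v)$ with a selection such
that
\begin{enumerate}
\item[(a)] every entry state of a shared segment $j$ forces $v_j$; and
\item[(b)] every other segment $j$ has exactly one passage, $|v_j|\le n$, and
 $v_j=\lambda(q,q',|v_j|)$ for the entry state $q$ and exit state $q'$ of that
 passage.
\end{enumerate}
\end{lemma}

\begin{proof}
Among all models of $\phi$ and all selections in them, take a pair of least
overlap. Apply Lemma~\ref{lem:frame} to the labels $w_i$, and let $G=G(\Phi,v)$.
Then $G$ satisfies the links $x_iw_iy_i$, so it has a selection with the same
labels and runs. The homomorphism from $G$ to the original model maps the new
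walks onto the old ones, since a walk is determined by its start and its label.
The new walks thus use at least as many distinct edges as the old ones. So the
selection in $G$ also has least overlap.

Suppose that (a) fails for a passage of $\pi_i$ through a shared segment $j$,
with entry state $q$. Then some run from $q$ has a label $ug$, where $uf$ is a
prefix of $v_j$ and $g\ne f$. Continue this run to a final state, along a word
$w'$. Let $o$ be the vertex of the chain reached by $f_ju$. It is an inner
vertex, so its only outgoing edge $\eta$ has label $f$. Moreover $\#\eta\ge2$.

Add to $G$ a new chain labelled $gw'$ from $o$ to $[y_i]$. The enlarged graph is
an interpretation, and it satisfies $\phi$ because it contains $G$. Let $\pi_i$
proceed as before until it reaches $o$ in the given passage, and then take the
new chain. Its new label has an accepting run. Each new edge is used once, no
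old edge is used more often than before, and $\eta$ is used less often. The
overlap has decreased, which is a contradiction. This proves (a).

Now delete the segments with no passage. If $j$ has one passage and
$v_j\ne\epsilon$, replace $v_j$ by the lexicographically least among the
shortest nonempty words that lead from its entry state to its exit state. This
word has length at most $n$. Keep the routes, and change the runs only inside
these passages. The runs still accept, so we still have a witness. Condition (b)
now holds. Shared segments and their entry states are unchanged, so (a) is
preserved.
\end{proof}

For illustration, suppose that all languages have the form
$\mathit{comp}^+\{\mathit{grel}_1,\dots,\mathit{grel}_r\}$ discussed in
\cite{B96}, and are given by the obvious three-state automata. Every possible
entry state offers either at least two features or none. By (a), every shared
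segment then consists of a single edge.

For general languages we need two facts about long runs. The second is a weak
form of Chrobak's analysis of unary automata \cite{Ch}. Put $T=2n^2$.

\begin{lemma}\label{lem:runs}
\begin{enumerate}
\item[(a)] If $q$ forces a word of length at least $T$, then there is an
 infinite word $\omega_q$ such that every run from $q$ is labelled by a prefix
 of $\omega_q$. After its first $n$ letters, $\omega_q$ has a period of at most
 $n$.
\item[(b)] If a run of length $\ell\ge T$ leads from $q$ to a final state, then
 there is $p$ with $1\le p\le n$ such that runs from $q$ to a final state exist
 in all lengths $\ell'\ge T$ with $\ell'\equiv\ell\pmod p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that two runs from $q$ have the same length $h$ and different
labels, with $h$ minimal. The labels differ only in their last letters. The
pairs of states reached after $0,\dots,h-1$ steps are distinct, for otherwise we
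could shorten both runs. Hence $h\le n^2$, which contradicts the assumption on
$q$. So the label of a run from $q$ is determined by its length. The run on the
forced word repeats a state within $n$ steps. It thus yields an infinite run
from $q$ with a label $uz^\omega$, where $z\ne\epsilon$ and $|uz|\le n$. Take
this label as $\omega_q$.

(b) The run contains a cycle of some length $p\le n$, through a state $q'$.
Split the run at an occurrence of $q'$. If either part has length at least $np$,
then two of its positions have the same state and are congruent modulo $p$.
Remove the piece between them, and repeat. We obtain a run from $q$ through $q'$
to a final state whose length is below $2np\le T$ and congruent to $\ell$ modulo
$p$. Inserting copies of the cycle gives all the required lengths.
\end{proof}

A \emph{code} is a tuple $(q,q',b,d,e)$ of two states and three integers, with
$0\le b\le3n^2$, $1\le d\le n$ and $e\ge0$, such that $\lambda(q,q',b)$ exists.
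We call $e$ its \emph{exponent}. If $e=0$, the code denotes $\lambda(q,q',b)$.
If $e>0$, we also require $b\ge n+d$. The code then denotes
\[
 a\,z^{e+1}c,\qquad\text{where }\lambda(q,q',b)=azc,\quad|a|=n,\quad|z|=d .
\]

A separate bound of $n^k$ on each exponent would lead to $O(k^2\log n)$ choices.
The next lemma bounds their product. The counting argument at its end goes back
to Gomory \cite{Go}.

\begin{lemma}[Short descriptions]\label{lem:codes}
If $\phi$ is satisfiable, then it has a witness $(\Phi,v)$ whose words $v_j$ are
denoted by codes with exponents $e_j$ such that $\prod_j(e_j+1)\le n^k$.
\end{lemma}

\begin{proof}
Take the witness and selection of Lemma~\ref{lem:overlap}. Call a segment $j$
\emph{long} if $|v_j|\ge T$, and let $J$ be the set of long segments. All long
segments are shared. Every segment satisfies $v_j=\lambda(q,q',|v_j|)$ for the
entry and exit states of any of its passages; for a shared segment this is
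because $q$ forces $v_j$. So the segments outside $J$ have codes with exponent
$0$, and we leave them unchanged.

\emph{Codes for long segments.} Let $j\in J$, and let $q$ be one of its entry
states. Write $v_j=a_jv_j'$ with $|a_j|=n$, and let $d_j$ be the least period of
$v_j'$. By Lemma~\ref{lem:runs}(a), $v_j$ is a prefix of $\omega_q$, so
$d_j\le n$. Write $|v_j|=b_j+e_jd_j$ with $T\le b_j<T+d_j$. Then $b_j\le 3n^2$
and $b_j-n\ge2n\ge d_j$. Hence
\[
 v_j=a_jz_j^{e_j+1}c_j,
\]
where $|z_j|=d_j$ and $c_j$ is a prefix of $z_j^\omega$. For $h\in\N$, put
$v_j(h)=a_jz_j^{h+1}c_j$. The word $v_j(0)$ is the prefix of $v_j$ of length
$b_j$. Since $q$ forces $v_j$, it equals $\lambda(q,q',b_j)$ for some $q'$. Thus
$v_j(h)$ is denoted by the code $(q,q',b_j,d_j,h)$.

\emph{Changing the exponents.} Let $e'\in\N^J$. Replace $v_j$ by $v_j(e'_j)$ for
all $j\in J$, and keep the routes. A walk that meets no long segment keeps its
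label. Consider a walk $\pi_i$ that meets one, and let $q_i$ be the entry state
of its first passage through a long segment. Write $w_i=\alpha_i\beta_i$, where
$\beta_i$ is the part read from that entry state on. Then $|\beta_i|\ge T$. By
Lemma~\ref{lem:runs}(a), $\beta_i$ is a prefix of $\omega_{q_i}$. Let $p_i$ be
the number that Lemma~\ref{lem:runs}(b) gives for $q_i$ and $\ell=|\beta_i|$.
The new label of $\pi_i$ has the form $\alpha_i\beta_i'$.

We claim that $\beta_i'$ is again a prefix of $\omega_{q_i}$. Take any passage
of $\pi_i$ through a long segment $j$, and let $u$ be the prefix of $\beta_i$
that ends with the factor $a_j$ of this passage. Write $\omega_{q_i}=u\omega'$.
As $|u|\ge n$, the word $\omega'$ has a period $\delta\le n$. It begins with
$v'_j$, which therefore has both periods $\delta$ and $d_j$. Since
$|v'_j|\ge2n$, the theorem of Fine and Wilf and the minimality of $d_j$ show
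that $d_j$ divides $\delta$. The first $\delta$ letters of $\omega'$ thus form a
power of $z_j$, and
\[
 \omega_{q_i}=u\,z_j^\omega .
\]
Consequently, inserting or deleting copies of $z_j$ directly after $u$ turns a
prefix of $\omega_{q_i}$ into another such prefix. Make the replacements one
passage at a time from right to left, so that each $u$ is still unchanged when
its turn comes. This proves the claim.

Let $\kappa_{ij}$ be the number of passages of $\pi_i$ through $j$. Define
\[
 H(e')=\Bigl(\sum_{j\in J}\kappa_{ij}d_je'_j \bmod p_i\Bigr)_i ,
\]
where $i$ ranges over the walks that meet a long segment. The map $H$ is
additive and takes values in a group with at most $n^k$ elements. Suppose that
$H(e')=H(e)$, where $e=(e_j)_{j\in J}$. Then
$|\beta'_i|\equiv|\beta_i|\pmod{p_i}$. Also $|\beta_i'|\ge T$, because
$\beta_i'$ begins with some $v_j(e'_j)$. By the choice of $p_i$, a run of length
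$|\beta_i'|$ leads from $q_i$ to a final state. Its label is a prefix of
$\omega_{q_i}$, so by the claim it is $\beta_i'$. Hence
$\alpha_i\beta_i'\in L_i$. Thus every $e'$ with $H(e')=H(e)$ gives a witness.

\emph{Choosing the exponents.} Let $e^*\in\N^J$ be lexicographically least with
$H(e^*)=H(e)$. Then $H$ is injective on the set of vectors in $\N^J$ that are
componentwise at most $e^*$. Indeed, suppose that two such vectors $r,r'$ have
the same image, with $r$ lexicographically smaller than $r'$. Then $e^*-r'+r$
lies in $\N^J$, has image $H(e)$, and is lexicographically smaller than $e^*$,
which is impossible. Therefore $\prod_{j\in J}(e_j^*+1)\le n^k$.
\end{proof}

\begin{theorem}\label{thm:main}
Satisfiability of a KM-clause of size $n$ with $k\ge1$ uncertainty constraints
is decided by a nondeterministic algorithm that makes $O(k\log n)$ binary
choices and runs in time polynomial in $n$, with degree independent of $k$.
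Hence the problem is in NP, and it can be solved deterministically in time
$n^{O(k)}$ and polynomial space.
\end{theorem}

\begin{proof}
The algorithm has three steps.
\begin{enumerate}
\item Guess a frame and a code for each segment, subject to
 $\prod_j(e_j+1)\le n^k$. Reject if the guess violates this bound or the
 definition of a frame or a code.
\item Compute the matrix of each coded word. For a positive exponent this is
 $M(a)M(z)^{e+1}M(c)$, obtained by repeated squaring.
\item Test the $k$ uncertainty constraints by Lemma~\ref{lem:test}, and accept
 if all of them hold.
\end{enumerate}
The frame and the first four components of the at most $2k$ codes take
$O(k\log n)$ bits. In a self-delimiting binary notation, $e_j$ takes
$2\log_2(e_j+1)+O(1)$ bits, so all exponents together take $O(k\log n)$ bits.
Since $k\le n$, each step takes polynomial time. If the algorithm accepts, then
$G(\Phi,v)$ is a model of $\phi$. If $\phi$ is satisfiable, then
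Lemma~\ref{lem:codes} supplies an accepted guess. Trying the guesses one after
another gives the deterministic bounds.
\end{proof}

Grammars often impose negative conditions or exclude cyclic structures. The
method accommodates both. Write $xf{\uparrow}$ for the condition that $f$ is
undefined at $x$.

\begin{corollary}\label{cor:side}
Theorem~\ref{thm:main} remains true if the clause may also contain negated plain
constraints and conditions $xf{\uparrow}$. With or without these, it also
remains true if only acyclic models are admitted.
\end{corollary}

\begin{proof}
Count the variables of the side conditions among those of $\phi$. In
Lemma~\ref{lem:overlap}, minimize over the models that meet the side conditions.
These conditions, including acyclicity, pass from a model to every model that
maps homomorphically into it. So they hold in $G(\Phi,v)$.

The chain added in that proof starts at an inner vertex. It changes neither the
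sorts of the values of variables, nor equalities between them, nor the edges
that leave them. It ends at a vertex that was already reachable from its start
by a nonempty walk, so it preserves acyclicity too. The contradiction to least
overlap therefore persists.

Deleting segments preserves the side conditions. All later changes keep the
frame and the set $\{j\mid v_j=\epsilon\}$. These two data determine whether
$G(\Phi,v)$ meets the side conditions, and the algorithm can test this in
polynomial time.
\end{proof}

By guessing which constraints hold, it follows that satisfiability is in NP for
all quantifier-free formulas in Kaplan/Maxwell syntax in which uncertainty
constraints occur only positively. By forming product automata, it also follows
that satisfiability is in NP for prime clauses with a bounded number of
restrictions per path. Corollary~\ref{cor:pspace} shows that neither limitation
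can be dropped unless $\mathrm{NP}=\mathrm{PSPACE}$.

\section{Lower bounds}

We now show that $k$ uncertainty constraints can express an arbitrary polynomial
time test on $k\log n$ guessed bits. The simulation of circuits by unification
is in the spirit of Dwork, Kanellakis and Mitchell \cite{DKM}.

\begin{proposition}\label{prop:circuit}
Let $C$ be a Boolean circuit whose inputs form $k$ blocks of $\ell\ge1$ bits. In
time polynomial in $|C|$ and $2^\ell$, one can construct a KM-clause that is
satisfiable exactly when $C$ is. The clause uses two sorts, two features $f,g$,
and $k$ uncertainty constraints, each with the language $\{f,g\}^\ell$.
\end{proposition}

\begin{proof}
Assume that every gate has one or two arguments, and read $f,g$ as the bits
$0,1$. Introduce a proposition $[i,w]$ for each block $i$ and each
$w\in\{f,g\}^\ell$. Introduce propositions $[\gamma,0]$ and $[\gamma,1]$ for
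each input or gate $\gamma$. Take the Horn rule $[i,w]\to[\gamma,b]$ whenever
$\gamma$ is an input in block $i$ to which $w$ gives the value $b$. Add a Horn
rule for each row of the truth table of each gate. Repeating a premise if
necessary, write every rule as $\sigma\land\tau\to\rho$.

For words $w_1,\dots,w_k$, let $S$ be the closure of
$\{[1,w_1],\dots,[k,w_k]\}$ under the rules. Besides these $k$ propositions, $S$
contains exactly those $[\gamma,b]$ for which $\gamma$ has value $b$ on this
input. Let $\rho_0$ be the proposition that the output is $0$. Then $C$ is
satisfiable exactly when $\rho_0\notin S$ for some choice of words.

We first build the clause with additional features. For each $i$, describe by
plain constraints a complete binary tree of depth $\ell$ over $f,g$, with root
$x_i$ and leaves $x_{i,w}$. Add $x_i\{f,g\}^\ell y_i$. Associate two variables
$\sigma^-,\sigma^+$ with each proposition $\sigma$. For $\sigma=[i,w]$ they are
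$x_{i,w}$ and $y_i$; otherwise they are new. For each rule
$r=(\sigma\land\tau\to\rho)$, take a new variable $z_r$ and new features
$a_r,b_r$, and add
\[
 \sigma^-a_r\,\rho^-\;\land\;\sigma^+a_r\,z_r\;\land\;
 \tau^-b_r\,z_r\;\land\;\tau^+b_r\,\rho^+ .
\]
Finally add $A\rho_0^-\land B\rho_0^+$, with $A\ne B$.

In any model, each $y_i$ has the value of some $x_{i,w_i}$. If
$\sigma^-\doteq\sigma^+$ and $\tau^-\doteq\tau^+$ hold, the displayed
constraints give $\rho^-\doteq z_r\doteq\rho^+$. So $\sigma^-\doteq\sigma^+$
holds for every $\sigma\in S$, and the sorts imply $\rho_0\notin S$.

Conversely, choose words with $\rho_0\notin S$. Identify $\sigma^-$ with
$\sigma^+$ for every $\sigma\in S$. For each rule $r=(\sigma\land\tau\to\rho)$,
identify $z_r$ with $\rho^-$ if $\sigma\in S$, and with $\rho^+$ otherwise. The
two variables of a proposition are now identified exactly when it is in $S$. We
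check that the resulting graph is an interpretation. The two $a_r$-edges have
the same source only if $\sigma\in S$, and then they have the same target. The
two $b_r$-edges have the same source only if $\tau\in S$. In that case either
$\sigma\notin S$ or $\rho\in S$, and either way $z_r$ is identified with
$\rho^+$. The features $f,g$ leave only the non-leaf nodes of the trees, which
are not identified with anything. The sorts are disjoint because
$\rho_0\notin S$. So we have a model.

To remove the additional features, replace them by distinct words over $\{f,g\}$
of one common length, spelled out with new variables. A model of the new clause
gives a model of the old one by composing features. In the model just
constructed, no vertex with an outgoing $a_r$- or $b_r$-edge has an outgoing
$f$- or $g$-edge. Its outgoing edges can therefore be replaced by the prefix
tree of the corresponding words, which gives a model of the new clause.
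\end{proof}

We use the following standard facts. The class W[P] consists of the
parameterized problems that a nondeterministic machine decides in time
$h(k)n^{O(1)}$ with at most $h(k)\log n$ nondeterministic steps, for a
computable $h$. Deciding whether a circuit accepts an input with exactly $k$
ones is W[P]-complete under fpt-reductions \cite[Chapter~3]{FG}. Under the
Exponential Time Hypothesis, the existence of a $k$-clique in a graph with $N$
vertices cannot be decided in time $h(k)N^{o(k)}$ for any computable $h$
\cite{CHKX}.

\begin{theorem}\label{thm:complete}
Satisfiability of KM-clauses is NP-complete. With the number $k$ of uncertainty
constraints as parameter, it is W[P]-complete. Under the Exponential Time
Hypothesis, it cannot be decided in time $h(k)n^{o(k)}$ for any computable $h$.
The lower bounds hold with two features, two sorts and finite languages.
\end{theorem}

\begin{proof}
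Theorem~\ref{thm:main} gives membership in NP and in W[P]. (For $k=0$, a clause
is satisfiable exactly when it is clash-free.) Proposition~\ref{prop:circuit}
with $\ell=1$ reduces circuit satisfiability to our problem.

For a circuit with $N\ge2$ inputs and $1\le k\le N$, take
$\ell=\lceil\log_2N\rceil$. A circuit of polynomial size can check that $k$
blocks of $\ell$ bits name distinct inputs, and that setting exactly these
inputs to $1$ satisfies the given circuit. Proposition~\ref{prop:circuit} then
gives W[P]-hardness. In the same way, a circuit can check that the blocks name a
$k$-clique in a given graph with $N$ vertices. The resulting clause has size
$N^{O(1)}$ and $k$ uncertainty constraints, which gives the last bound.
\end{proof}

\end{document}
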